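# Accuracy of Cross-Validated Estimators for the 1NN-Classifier: Inconsistency of Clustered Resampling and a Short Proof for a Corrected Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validated (CV-) estimators of the cross-classification probabilities of the nearest neighbor (1NN-) classifier deviate from the true values, which themselves depend on the training set. The main assertion of Belyaev (2005) is that resampling from clusters of the nearest neighbor graph consistently estimates the distributions of these deviations. We show that this assertion is false.

The setting is that of the report: independent training points in $\mathbb R^d$, at least two classes with distinct continuous positive densities, and class sizes of the same order. The distance is taken to be any norm. If the class proportions converge, clustered resampling is inconsistent for every diagonal entry of the confusion matrix, with at most one exception.

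In the same setting we prove the asserted consistency, for all entries, for a different and simpler rule. It resamples the single CV-terms and adds one random sign for each member of certain pairs of mutual nearest neighbors. The proof rests on one algebraic identity and an elementary integration by parts.

**Key words:** nearest-neighbor classifiers, confusion matrix, cross-validation, clusters, resampling, Stein's method.

**AMS subject classification:** 62G09, 62H30, 62G20, 60F05

## 1 Introduction

When a map is produced by classifying remotely sensed data, its quality depends on the probabilities that an object of class $r$ is assigned to class $s$. Field data are expensive, so these probabilities are often estimated by cross-validation on the training set itself. One then needs to know how far the estimates can be from the true values.

For the 1NN-classifier, Belyaev (2005) proposed to resample the connected components of the nearest neighbor graph. The main result of that report is the consistency of this method. Its justification, described there as heuristic, uses a Poissonized training set, independence of cluster counts, renewal theory and a central resampling theorem.

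That result cannot be proved as stated, because it fails under the report's own assumptions (Theorem 3). We prove instead a statement with the same distributional assumptions, the same target distribution and the same conclusion, but with a different resampling rule (Theorem 2). It follows from a central limit theorem with an explicit variance estimator (Theorem 1). The proofs of Theorems 1 and 2 use no property of clusters and no limit theorem for dependent variables. Throughout, the distance is given by a norm. The report leaves the distance unspecified, but its argument relies on translation and scale invariance.

Central limit theorems for cross-validation under stability conditions are due to Bayle et al. (2020) and Austern and Zhou (2020). The first of these papers uses the sample variance of the CV-terms, which is too small in our problem. Fava (2026) obtains normality of cross-fitting, including leave-one-out, through locality. O'Connell and Speiser (2026) prove normality around the expected performance, with higher-order terms in the variance. Thus a normal limit is not in itself surprising. The contributions here are the disproof, the corrected rule and the short direct proof. We know of no earlier correction of the report.

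The closest work in method is Last, Molchanov and Schulte (2022), who use repeated integration by parts for Kabanov–Skorohod integrals on Poisson spaces. Section 4 is an elementary fixed-sample version of that idea. Its second-moment form for cross-validation goes back to Rogers and Wagner (1978). Chatterjee (2008) combined Stein's method with the Efron–Stein inequality for nearest neighbor statistics. The differential equation for the characteristic function is the device of Tikhomirov (1980). Counts of mutual and shared neighbors are familiar from Schilling (1986) and Henze (1988).

Section 2 describes the training sets. Section 3 introduces the classifier and states the assertion of the report. The limit theorem and the corrected method are in Section 4, and the disproof is in Section 5. Section 6 gives examples, and Section 7 is a discussion.

## 2 Classes and training sets

Let $\mathcal K_0=\{1,\dots,k_0\}$, $k_0\ge2$, be the set of classes. The feature space is a Borel set $\mathfrak X\subseteq\mathbb R^d$, with the distance given by a norm $\|\cdot\|$. The training set $T$ consists of $n$ points with known classes, of which $m_k$ have class $k$. The following assumptions are those of Belyaev (2005).

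**Assumption A1.** *The training points are independent, those of class $k$ have distribution $\mathrm P_k$, and $\mathrm P_1,\dots,\mathrm P_{k_0}$ are distinct.*

**Assumption A2.** *Each $\mathrm P_k$ has a density $p_k$ which is continuous and positive on $\mathfrak X$.*

We put $p_k=0$ outside $\mathfrak X$. As in the report, all limits are taken as
$$n\to\infty,\qquad \liminf m_k/n>0\quad(k\in\mathcal K_0).\tag{1}$$
Ties between distances have probability zero and are ignored. When $m_k/n\to\pi_k$ for all $k$, we write
$$f=\sum_k\pi_kp_k,\qquad q_k=\pi_kp_k/f .$$

**Lemma 1.** *Let $m_k/n\to\pi_k>0$ for all $k$. Condition one training point to be at $x$, shift the others by $-x$ and dilate them by $(nf(x))^{1/d}$. For almost every $x\in\mathfrak X$ they converge, in total variation on every ball, to a unit-rate Poisson process whose points have independent classes with probabilities $q_k(x)$.*

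*Proof.* Let $x$ be a Lebesgue point of all the densities. The rescaled intensity of class $k$ is
$$y\mapsto(\pi_k+o(1))\,p_k\big(x+(nf(x))^{-1/d}y\big)/f(x),$$
and it tends to $q_k(x)$ in $L^1$ on each ball. So the binomial number of class $k$ points in the ball has a Poisson limit. Given this number, the points are i.i.d. with a law that tends in total variation to the uniform one. Different classes are independent. ∎

## 3 The nearest neighbor classifier and its characteristics

For $x\notin T$, let $N(x,T)$ be the point of $T$ nearest to $x$. The 1NN-classifier assigns to $x$ the class of $N(x,T)$.

Fix a class $r$, put $m=m_r$, and let $X_1,\dots,X_m$ be the training points of this class. **The indices $i,j$ always run over $1,\dots,m$.** We write $T^i$ for $T$ without $X_i$, and $T^{ij}$ for $T$ without $X_i$ and $X_j$. The cross-classification probability and its CV-estimator are
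$$p_{rs}(T)=\mathrm P_r\{x:N(x,T)\text{ has class }s\},\qquad
\hat p_{rs}=\frac1m\sum_i \mathrm I\big(N(X_i,T^i)\text{ has class }s\big).\tag{2}$$

**Definition 1.** *Draw an arrow from each training point to its nearest other point. The connected components of this graph are the NN-clusters. Two points with arrows to each other form a mutual pair. We write $i\leftrightarrow j$ if $X_i,X_j$ form a mutual pair.*

Let $\mathcal C$ be the family of clusters that contain a point of class $r$, and let $n^0=|\mathcal C|$. Clustered resampling draws $n^0$ members of $\mathcal C$ uniformly with replacement. The copy $\hat p^\star_{rs}$ is the average of the indicators in (2) over the class $r$ points of the drawn clusters, counted with multiplicity.

The assertion of Belyaev (2005, (34)–(42)) is that, for all $r,s$,
$$\sup_z\Big|\mathrm P\big[\hat p^\star_{rs}-\hat p_{rs}\le z\mid T\big]-\mathrm P\big[\hat p_{rs}-p_{rs}(T)\le z\big]\Big|\xrightarrow{p}0 .\tag{3}$$
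The report multiplies both deviations by $\sqrt{n^0}$ and says that their distribution functions approach each other. The remark at the end of Section 5 shows that this is equivalent to (3).

We need two geometric facts. The first is the cone lemma of Stone (1977).

**Lemma 2.** *There is a constant $\kappa$, depending only on the normed space, such that no point is the first or second neighbor of more than $\kappa$ others.*

*Proof.* Put the point at $0$. By compactness of the unit sphere, finitely many open cones $\{x\neq0:\|x/\|x\|-e\|<1/2\}$, $\|e\|=1$, cover $\mathbb R^d\setminus\{0\}$. If $x,y$ lie in one cone and $\|x\|\le\|y\|$, then
$$\|y-x\|\le\|y\|-\|x\|+\|x\|\,\Big\|\frac{y}{\|y\|}-\frac{x}{\|x\|}\Big\|<\|y\|.$$
So in each cone only the two points closest to $0$ can have $0$ as first or second neighbor. ∎

Consequently, moving one training point changes the first or second neighbor of at most $2\kappa+1$ points. We combine this with the Efron–Stein inequality in the following form (Boucheron et al. 2013, Corollary 3.2): a function of $n$ independent variables has variance at most $nb^2$ if changing one variable changes it by at most $b$.

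**Lemma 3.** *The Voronoi masses $V_i=\mathrm P_r\{x:N(x,T)=X_i\}$ satisfy $\sum_iV_i\le1$ and $\mathrm E\sum_iV_i^2\le2\kappa/m$.*

*Proof.* The cells are disjoint, which gives the first bound.

Add two independent points of class $r$. Then $\mathrm E\sum_iV_i^2$ is at most the probability that they have the same nearest point in $T$. In that case their lists of two nearest neighbors in the enlarged set intersect. By Lemma 2, the list of any point intersects at most $2\kappa$ other lists. The $m+2$ points of class $r$ are exchangeable, so the probability is at most $2\kappa/(m+1)$. ∎

## 4 Deviations of CV-estimators and their consistent resampling

We treat the whole row $r$ of the confusion matrix at once. Fix weights $w_s\in[0,1]$, $s\in\mathcal K_0$. Let $h(x,T)$ be the weight of the class of $N(x,T)$, and put
$$R(T)=\int h(x,T)\,\mathrm P_r(dx),\qquad H_i=h(X_i,T^i),\qquad Y_i=H_i-R(T).$$
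The quantity of interest is
$$S=\sum_iY_i=m\sum_sw_s\big(\hat p_{rs}-p_{rs}(T)\big).$$

Let $\delta(x,T)$ be the weight of the class of the first neighbor of $x$ in $T$ minus that of the second. Then
$$h(x,T)-h(x,T^i)=\mathrm I\big(N(x,T)=X_i\big)\,\delta(x,T),\qquad |R(T)-R(T^i)|\le V_i .\tag{4}$$
With $\delta_i=\delta(X_i,T^i)$ and $\bar H=m^{-1}\sum_iH_i$, define
$$\hat\sigma^2=\frac1m\sum_i(H_i-\bar H)^2+\frac1m\sum_{i\leftrightarrow j}\delta_i\delta_j,\qquad \sigma_m^2=\mathrm E\,\hat\sigma^2 .\tag{5}$$
The second sum is over ordered pairs.

**Theorem 1.** *Under A1, A2 and (1), $\operatorname{Var}\hat\sigma^2=O(1/m)$, and for every real $t$*
$$\mathrm E\,e^{\iota tS/\sqrt m}=e^{-\sigma_m^2t^2/2}+O(m^{-1/2}),\qquad \iota=\sqrt{-1}.$$

Let $S^i=\sum_{j\ne i}\big(h(X_j,T^{ij})-R(T^i)\big)$ be the statistic $S$ computed from $T^i$. The next lemma is our integration by parts.

**Lemma 4.** *Suppose that $|g|\le1$ and $\sum_j|g(x,T)-g(x,T^j)|\le b$. Put $G_j=g(X_j,T^j)-\int g(x,T)\,\mathrm P_r(dx)$. Then, for every bounded measurable $F$ on $[-m,m]$,*
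$$\Big|\mathrm E\Big[F(S)\sum_jG_j\Big]-\sum_j\mathrm E\big[G_j\big(F(S)-F(S^j)\big)\big]\Big|\le b\sup|F| .$$

*Proof.* The difference equals $\sum_j\mathrm E[G_jF(S^j)]$. The point $X_j$ has law $\mathrm P_r$ and is independent of $T^j$. Hence this sum equals
$$\sum_j\mathrm E\Big[F(S^j)\int\big(g(x,T^j)-g(x,T)\big)\mathrm P_r(dx)\Big],$$
which is at most $b\sup|F|$ in absolute value. ∎

By (4), the lemma applies to $g=h$, with $b=1$ and $G_j=Y_j$.

*Proof of Theorem 1.* Moving one point changes $\hat\sigma^2$ by $O(1/m)$, by Lemma 2. The Efron–Stein inequality gives $\operatorname{Var}\hat\sigma^2=O(1/m)$.

*Step 1: deleting a point.* By (4), the difference $\Delta_i=S-S^i$ equals
$$\Delta_i=Y_i+\sum_{j\ne i}\mathrm I\big(N(X_j,T^j)=X_i\big)\delta_j-(m-1)\int \mathrm I\big(N(x,T)=X_i\big)\delta(x,T)\,\mathrm P_r(dx).\tag{6}$$
Thus $|\Delta_i|\le1+\kappa+mV_i$, and Lemma 3 gives
$$\sum_i\mathrm E\big(|\Delta_i|+\Delta_i^2\big)=O(m).\tag{7}$$
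In particular, Lemma 4 with $g=h$ and $F(z)=z$ gives $\mathrm ES^2=O(m)$.

*Step 2: an identity.* Writing $y=N(x,T)$, define
$$g(x,T)=\mathrm I(y\text{ has class }r)\;\delta(x,T)\,\big(h(y,T\setminus\{y\})-R(T)\big).$$
Suppose $X_j$ is neither one of the two nearest neighbors of $x$ nor the nearest neighbor of $y$. Then deleting $X_j$ affects only $R(T)$ in this formula, and by at most $V_j$. So Lemma 4 applies to this $g$ with $b=3\cdot2+1=7$. From now on $G_j$ refers to this $g$.

Multiply (6) by $Y_i$ and sum over $i$.

- The first term gives $\sum_iY_i^2=\sum_i(H_i-\bar H)^2+S^2/m$.
- The third term gives $-(m-1)\int g(x,T)\,\mathrm P_r(dx)$.
- In the second term, an index $j$ whose nearest neighbor is not of class $r$ contributes $0=g(X_j,T^j)$. An index $j$ with nearest neighbor $X_i$ contributes, by (4) applied to $T^i$,
$$\delta_jY_i=g(X_j,T^j)+\mathrm I(i\leftrightarrow j)\,\delta_i\delta_j+\delta_j\big(R(T^j)-R(T)\big).$$

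Since $\sum_jV_j\le1$ and $|g|\le1$, we obtain
$$\sum_iY_i\Delta_i=m\hat\sigma^2+\sum_jG_j+\frac{S^2}{m}+\theta,\qquad|\theta|\le2 .\tag{8}$$

*Step 3: integrating by parts twice.* Let $F(z)=e^{\iota tz/\sqrt m}$ and $\varphi(t)=\mathrm EF(S)$. The following bounds are uniform for $t$ in bounded sets. Lemma 4 for $h$, Taylor's formula and (7) give
$$\mathrm E[SF(S)]=\frac{\iota t}{\sqrt m}\,\mathrm E\Big[F(S)\sum_iY_i\Delta_i\Big]+O(1).$$
Lemma 4 for $g$, the bound $|F(S)-F(S^j)|\le|t\Delta_j|/\sqrt m$ and (7) give
$$\mathrm E\Big[F(S)\sum_jG_j\Big]=O(\sqrt m).$$
Insert (8), and use $\mathrm ES^2=O(m)$ and $\mathrm E|\hat\sigma^2-\sigma_m^2|=O(m^{-1/2})$. The result is
$$\varphi'(t)=\frac{\iota}{\sqrt m}\,\mathrm E[SF(S)]=-\sigma_m^2t\,\varphi(t)+O(m^{-1/2}).$$
As $|\sigma_m^2|\le2$, the derivative of $e^{\sigma_m^2t^2/2}\varphi(t)$ is $O(m^{-1/2})$. Integration from $0$ to $t$ completes the proof. ∎

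Now fix $s$, and take $w_s=1$ and all other weights $0$. The $H_i$ become the indicators in (2).

**Definition 2.** *A mutual pair of class $r$ points is critical if the second neighbors of both members have class $s$ (when $s\ne r$), or if neither of these second neighbors has class $r$ (when $s=r$). Let $K$ be the number of points in critical pairs.*

For $i\leftrightarrow j$, the product $\delta_i\delta_j$ is $1$ if the pair is critical and $0$ otherwise. Hence
$$\hat\sigma^2=\hat p_{rs}(1-\hat p_{rs})+K/m .\tag{9}$$
Let $J_1,\dots,J_m$ be uniform on $\{1,\dots,m\}$, and let $\varepsilon_1,\varepsilon_2,\dots$ be uniform on $\{-1,1\}$, all independent of each other and of $T$. The corrected copy of the CV-estimator is
$$\hat p^{\circ}_{rs}=\frac1m\Big(\sum_{j=1}^mH_{J_j}+\sum_{l=1}^K\varepsilon_l\Big).\tag{10}$$

**Theorem 2.** *Under A1, A2 and (1), for all $r,s\in\mathcal K_0$,*
$$\sup_z\Big|\mathrm P\big[\hat p^\circ_{rs}-\hat p_{rs}\le z\mid T\big]-\mathrm P\big[\hat p_{rs}-p_{rs}(T)\le z\big]\Big|\xrightarrow{p}0 .$$

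*Proof.* By passing to subsequences we may assume that $m_k/n\to\pi_k>0$ and $\sigma_m^2\to\sigma^2$. Lemma 1 gives the limit of $\mathrm E\hat p_{rs}$, and the Efron–Stein inequality gives $\operatorname{Var}\hat p_{rs}\to0$. This yields the limit familiar from Cover and Hart (1967):
$$\hat p_{rs}\xrightarrow{p}\int p_rq_s\,dx\in(0,1).\tag{11}$$
So $\sigma^2>0$ by (9). By Theorem 1, $\hat\sigma^2\xrightarrow{p}\sigma^2$ and $\sqrt m(\hat p_{rs}-p_{rs}(T))\Rightarrow\mathcal N(0,\sigma^2)$. The distribution functions converge uniformly, because the limit is continuous.

Given $T$, the variable $\sqrt m(\hat p^\circ_{rs}-\hat p_{rs})$ is a sum of independent centered terms bounded by $m^{-1/2}$. By (9) its variance is exactly $\hat\sigma^2$. By the Berry–Esseen inequality, its distribution function is uniformly within $O(1/(\hat\sigma\sqrt m))$ of that of $\mathcal N(0,\hat\sigma^2)$. ∎

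The report also considers correlations within a row. Let $\hat{\mathbf p}=(\hat p_{rs})_s$, let $e_1,\dots,e_{k_0}$ be the unit vectors, and let $k(i)$ be the class of the second neighbor of $X_i$. Then (5) reads $\hat\sigma^2=w^\top\hat\Sigma w$, where
$$\hat\Sigma=\operatorname{diag}(\hat{\mathbf p})-\hat{\mathbf p}\hat{\mathbf p}^\top+\frac1m\sum_{i\leftrightarrow j}(e_r-e_{k(i)})(e_r-e_{k(j)})^\top .$$
By shifting and scaling the weights, Theorem 1 extends to all real $w$. So the vector $\sqrt m(\hat p_{rs}-p_{rs}(T))_s$ is asymptotically normal, and $\hat\Sigma$ consistently estimates its asymptotic covariance matrix.

In practice one finds the two nearest neighbors of each class $r$ point, counts $K$, and simulates many copies of (10). The differences $\hat p^\circ_{rs}-\hat p_{rs}$ then serve as a sample of the unknown deviation.

## 5 Inconsistency of resampling from NN-clusters

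**Theorem 3.** *Assume A1, A2 and $m_k/n\to\pi_k>0$ for all $k$. Let $r$ be a class with $\mathrm P_r\ne\sum_k\pi_k\mathrm P_k$. Then $\sqrt m(\hat p_{rr}-p_{rr}(T))\Rightarrow\mathcal N(0,\sigma^2)$ for some $\sigma^2>0$, but the conditional law of $\sqrt m(\hat p^\star_{rr}-\hat p_{rr})$ does not converge weakly in probability to $\mathcal N(0,\sigma^2)$. In particular, (3) fails for $s=r$.*

By A1, at most one class can have the law of the mixture. If $k_0=2$, neither class can.

Let $\Pi$ be a unit-rate Poisson process in $\mathbb R^d$ with a point added at $0$. We use two standard facts about it.

- *Mecke's formula* (Last and Penrose 2017, Theorem 4.4). The expected sum of a nonnegative function over $l$-tuples of distinct Poisson points is the Lebesgue integral of its expectation with those $l$ points inserted.
- *Mass transport*, which follows from Mecke's formula by a shift. If points send nonnegative mass to each other by a translation-invariant rule, then $0$ sends and receives the same expected mass. In particular, an invariant property that holds a.s. at $0$ holds a.s. at all points.

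Let $C_0$ be the cluster of $0$ in $\Pi$, and let $c=|C_0|$. Define three constants:

- $\rho$ is the probability that $0$ belongs to a mutual pair;
- $\alpha$ is the probability that $0$ belongs to a mutual pair whose members have the same second neighbor;
- $\beta$ is the expected number of ordered pairs of distinct points that both have nearest neighbor $0$.

For the Euclidean norm, the finiteness in the next lemma is due to Häggström and Meester (1996).

**Lemma 5.** *Almost surely $C_0$ is finite and contains exactly one mutual pair. Moreover, $\mathrm E[2/c]=\rho$, $\mathrm Ec\ge3$ and $\alpha\le\frac12\le\beta$.*

*Proof.* Consider paths of $l$ steps from $0$ through distinct points, with decreasing step lengths that are all at most $a$. Their expected number is $|B(0,a)|^l/l!$, which tends to $0$ as $l\to\infty$. So the arrows from any point lead to a mutual pair, and a cluster consists of all points leading to the same pair.

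Let each point send mass $1$ to each member of its pair. The origin sends mass $2$, so it receives finite mass a.s. Hence all clusters are finite. If instead each member of a mutual pair spreads mass $1$ evenly over its cluster, we get $\mathrm E[2/c]=\rho$.

Put $B_x=B(x,\|x\|)$ and $B'_x=B(0,\|x\|)$. The map $x\mapsto|B_x|$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $(0,\infty)$. The convex set $B_x$ lies on one side of a hyperplane through $0$, and this hyperplane bisects $B'_x$. Thus $|B_x\cap B_x'|\le|B_x|/2$, and
$$\rho=\int e^{-|B_x\cup B'_x|}dx\le\int e^{-3|B_x|/2}dx=\tfrac23 .$$
Jensen's inequality gives $\mathrm Ec\ge2/\rho\ge3$.

The set $B'_x\setminus B_x$ contains a half-ball, and $|B_y|=|B_{-y}|$. Therefore
$$\beta=2\int\!\!\int_{B'_x\setminus B_x}e^{-|B_x\cup B_y|}\,dy\,dx\ \ge\iint_{\|y\|<\|x\|}e^{-|B_x|-|B_y|}\,dy\,dx=\tfrac12 .$$

Finally, transporting mass to the common second neighbor gives
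$$\alpha=2\iint_{\|x-y\|<\|y\|<\|x\|}e^{-|B_x\cup B_y|}\,dy\,dx .$$
For fixed $x$, the admissible $y$ form a subset of $B_x\cap B'_x$. The reflection $y\mapsto x-y$ preserves $B_x\cap B_x'$ and maps this subset to a disjoint one. So the subset has volume at most $|B_x|/4$, and $\alpha\le\frac12\int|B_x|e^{-|B_x|}dx=\frac12$. ∎

*Proof of Theorem 3.* Take $s=r$, and write $q=q_r(x)$ and $p=\int p_rq\,dx$. Under $\mathrm E_x$, all points of $\Pi$, including $0$, have independent classes with probabilities $q_k(x)$.

*Step 1: the true variance.* By Lemma 1, a class $r$ point at $x$ belongs to a critical pair with limiting probability $q[(\rho-\alpha)(1-q)^2+\alpha(1-q)]$. So Theorem 1, (9) and (11) give the normal limit, with
$$\sigma^2=p(1-p)+\int p_r\,q\,\big[\rho(1-q)^2+\alpha q(1-q)\big]dx .\tag{12}$$

*Step 2: the variance seen by clusters.* Let $I_y$ indicate that the point $y$ has class $r$, and let $y'$ be the nearest neighbor of $y$. For a cluster $C$ put
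$$M(C)=\sum_{y\in C}I_y,\qquad W(C)=\sum_{y\in C}I_y(I_{y'}-p).$$
Define
$$\tau^2=\pi_r^{-1}\int f(x)\,\mathrm E_x\big[W(C_0)^2/c\big]dx\in[0,\infty].$$

Condition on the positions in $\Pi$, and expand $W(C_0)^2$ over ordered pairs $(y,z)$ in $C_0$. Write $u=q-p$ and $v=1-p$. Let $\nu$ be the number of such pairs with $y\ne z$ and $y'=z'$.

| Pairs $(y,z)$ | Number | Mean of the product |
|---|---|---|
| $y=z$ | $c$ | $q[qv^2+(1-q)p^2]$ |
| mutual pair | $2$ | $q^2v^2$ |
| joined by exactly one arrow | $2(c-2)$ | $q^2uv$ |
| $y\neq z$, $y'=z'$ | $\nu$ | $q^2[u^2+q(1-q)]$ |
| $y,y',z,z'$ distinct | $(c-1)(c-2)-\nu$ | $q^2u^2$ |

Since $v-u=1-q$, the last four rows add up to
$$q^2\big[2(1-q)^2+2c\,uv+c(c-3)u^2+\nu q(1-q)\big].$$
We have $\mathrm E[2/c]=\rho$, and mass transport within clusters likewise gives $\mathrm E[\nu/c]=\beta$. Also $fq=\pi_rp_r$, so the first row contributes $p(1-p)$ to $\tau^2$. Subtracting (12), we find
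$$\tau^2-\sigma^2=\int p_r\,q\,\big[2uv+(\mathrm Ec-3)u^2+(\beta-\alpha)q(1-q)\big]dx .$$
By Lemma 5 and $\int p_ru\,dx=0$,
$$\tau^2-\sigma^2\ \ge\ 2(1-p)\int p_r\,(q-p)^2dx\ >\ 0 .\tag{13}$$
The last inequality is strict because an a.e. constant $q$ would force $p_r=f$ a.e.

*Step 3: a law of large numbers.* Let $\xi$ be a bounded function of a cluster, viewed as a directed graph with class labels. Then
$$\frac1m\sum_{C}\xi(C)\xrightarrow{p}\pi_r^{-1}\int f(x)\,\mathrm E_x[\xi(C_0)/c]\,dx ,\tag{14}$$
where the sum is over all clusters of $T$. This is the usual local argument, as in Penrose and Yukich (2003).

To prove it, write the sum as a sum over all training points, each contributing $\xi(C)/|C|$ for its own cluster $C$. Almost surely $C_0$ is determined by the points of $\Pi$ in a large enough ball, whatever lies outside. Indeed, $C_0$ is finite, and each cone of Lemma 2 at each of its points contains a point of $\Pi$, which rules out arrows from farther away. Lemma 1 and bounded convergence therefore give convergence of the mean. Moving one training point changes at most $2\kappa+1$ arrows, and hence a bounded number of clusters. So the variance is $O(1/m)$, and (14) follows.

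Let $\hat W(C)$ be $W(C)$ with $\hat p_{rr}$ in place of $p$. Then $\sum_{\mathcal C}\hat W(C)=0$ and $|\hat W(C)|\le M(C)$. Let $\mathcal C_L$ consist of the members of $\mathcal C$ with at most $L$ points. By (14) and (11), in probability,
$$\frac{n^0}m\to\lambda>0,\qquad \hat\eta_L:=1-\frac1m\sum_{\mathcal C_L}M(C)\to\eta_L,\qquad\frac1m\sum_{\mathcal C_L}\hat W(C)^2\to\tau_L^2 .\tag{15}$$
Here $\eta_L=\mathrm P[c>L]$, and $\tau_L^2$ is $\tau^2$ with the factor $\mathrm I(c\le L)$ inside the expectation. As $L\to\infty$, we have $\eta_L\to0$ and $\tau_L^2\uparrow\tau^2$.

*Step 4: the resampling distribution.* Let $M^\star$ and $\sqrt m\,U^\star$ be the sums of $M(C)$ and of $\hat W(C)$ over the $n^0$ drawn clusters. Then
$$U^\star=\frac{M^\star}{m}\,\sqrt m\,(\hat p^\star_{rr}-\hat p_{rr}).$$
Given $T$, the ratio $M^\star/m$ has mean $1$. Its variance is at most $\max_{\mathcal C}M(C)/m\le L/m+\hat\eta_L$, for every $L$. So $M^\star/m\xrightarrow{p}1$. If the resampling law converged weakly in probability to $\mathcal N(0,\sigma^2)$, it would follow that
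$$\big|\mathrm E[e^{\iota U^\star}\mid T]\big|^2\xrightarrow{p}e^{-\sigma^2}.\tag{16}$$

Put $\psi=(n^0)^{-1}\sum_{\mathcal C}e^{\iota\hat W(C)/\sqrt m}$. The left side of (16) is $|\psi|^{2n^0}\le e^{-A}$, where
$$A=n^0(1-|\psi|^2)=\frac1{n^0}\sum_{C,C'\in\mathcal C}\Big(1-\cos\frac{\hat W(C)-\hat W(C')}{\sqrt m}\Big).$$
Keep only $C,C'\in\mathcal C_L$, and use $1-\cos z\ge z^2/2-z^4/24$. This gives
$$A\ge\frac{|\mathcal C_L|}{n^0}\cdot\frac1m\sum_{\mathcal C_L}\hat W(C)^2-\frac1{mn^0}\Big(\sum_{\mathcal C_L}\hat W(C)\Big)^2-O(L^4/m).$$
The members of $\mathcal C\setminus\mathcal C_L$ contain $m\hat\eta_L$ points of class $r$ in total. Hence $|\mathcal C_L|\ge n^0-m\hat\eta_L$ and $|\sum_{\mathcal C_L}\hat W(C)|\le m\hat\eta_L$. By (15),
$$A\ge(1-\eta_L/\lambda)\,\tau_L^2-\eta_L^2/\lambda-o_p(1).$$
For a large fixed $L$, the constant on the right exceeds $\sigma^2$ by (13). This contradicts (16). ∎

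*Remark.* Along any subsequence with convergent class proportions, the true deviations multiplied by $\sqrt m$ have only nondegenerate normal limits. So weak and uniform approach of the distribution functions are equivalent. Also, the first limit in (15) holds for every $r$. So the factors $\sqrt{n^0}$ and $\sqrt m$ are interchangeable. Theorems 2 and 3 therefore apply equally to the formulation in the report.

## 6 Examples

On the line, the bounds on $\rho$, $\alpha$ and $\beta$ in the proof of Lemma 5 are equalities: $\rho=2/3$ and $\alpha=\beta=1/2$. Take $\mathfrak X=(0,1)$, $p_1(x)=2x$, $p_2(x)=2(1-x)$, $m_1=m_2$ and $r=s=1$. Then $q=x$ and $p=2/3$, and (12) and (13) give
$$\sigma^2=\frac29+\frac2{45}+\frac1{20}=\frac{19}{60},\qquad\tau^2\ge\frac{19}{60}+\frac1{27}.$$
Resampling of single terms has limiting variance $2/9$, which is too small. The linearized clustered copy $U^\star$ has conditional variance asymptotically at least $19/60+1/27$, which is too large. The rule (10) has the correct limiting variance $19/60$.

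Each of the two experiments in Belyaev (2005) uses three distinct normal laws on the line. Distinct normal densities are linearly independent, so none of them equals the mixture. If the class sizes grow in the proportions used there, Theorem 3 applies to all three diagonal entries in both experiments.

## 7 Discussion

There is a specific gap in the argument of the report. Its bound (18) compares $p_{rs}(T)$ with the random average $m^{-1}\sum_ip_{rs}(T^i)$. Its expansion (34) applies that bound to the unconditional mean $\mathrm E\hat p_{rs}$, which is a different quantity. The fluctuation of $p_{rs}(T)$ around its own mean is thereby lost. In Section 4 this fluctuation is the integral term of (6), and it is exactly what centers the sum $\sum_jG_j$ in (8).

The report observed in simulations that resampling single terms tends to understate the deviations. Formula (9) confirms this and identifies the missing variance as $K/m$. Of the whole structure of a cluster, only its mutual pair and their second neighbors enter the correction.

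The results here are asymptotic and concern the 1NN-classifier in a fixed dimension. Classifiers with more neighbors are not treated.
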